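# TOPOLOGY DETERMINES THE OPTIMAL ERROR FLOOR IN BEHAVIORAL CLONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cloned policy makes an error of size $\varepsilon$ at every step and cannot see where the expert is. We determine how small its tracking error can be, on every closed Riemannian manifold $M$ and at every horizon, when its rollouts cover $M$. The optimal mean-square floor is $\Theta(\varepsilon^{4/3})$ if $\pi_1(M)\neq0$, $\Theta(\varepsilon^2\log(1/\varepsilon))$ if $\pi_1(M)=0\neq\pi_2(M)$, and $\Theta(\varepsilon^2)$ otherwise. The lower bounds use no linearization and allow discontinuous, randomized and time-varying policies. In particular, the $O(\varepsilon^2)$ floor that positive curvature predicts on $\mathrm{SO}(3)$ and $\mathbb S^2$ is unattainable. The exponent $4/3$ comes from a sharp trade-off: when $\pi_1(M)\ne0$, the mean error times the frequency of large errors is $\Omega(\varepsilon^2)$. Action chunking attains this trade-off, and chunks of length $\varepsilon^{-2/3}$ attain the floor. Curvature plays a narrower role: on hyperbolic manifolds, sustained direction-averaged motion raises the floor to $\Theta(\varepsilon)$.

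## 1 INTRODUCTION

Behavioral cloning (BC) is trained on single steps and judged on whole rollouts, over which its errors accumulate (Ross & Bagnell, 2010). Anonymous (2027) proposed that the curvature of the state space decides how they accumulate. In their local recurrence, the squared error stays at $O(\varepsilon^2)$ under positive curvature, grows linearly in flat space, and grows exponentially under negative curvature. The rotation group $\mathrm{SO}(3)$ falls in the favorable case.

That recurrence describes an oracle, which parallel-transports the expert's action from the expert's current state. A deployed policy does not know that state. It must commit to one action at each point of the manifold, and these choices have to serve all possible positions of the expert at once. We therefore ask: *what is the smallest tracking error that an actual policy can sustain without online correction, and which property of the state space sets it?*

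We answer this up to constant factors. The answer depends only on whether the first two homotopy groups vanish. For example, $\mathrm{SO}(3)$ and the 3-sphere of radius 2 are locally isometric, so they have the same recurrence, yet their floors are $\varepsilon^{4/3}$ and $\varepsilon^2$. The reason is that a policy moving in small steps cannot shrink a noncontractible loop or sphere. Feedback that pulls most nearby states together must pull others apart, and fresh errors keep landing where it does so.

Our contributions are:

- **Sharp error floors on all closed manifolds.** Theorem 4 gives matching upper and lower bounds, uniformly in the horizon.
- **A precision–reliability trade-off.** On a manifold that is not simply connected, a smaller typical error forces more frequent large errors. Varying the chunk length traces out the optimal trade-off (Theorem 5).
- **The remaining role of curvature.** Smooth stationary policies attain the floors on spheres. Negative curvature rules out the long runs of random commands that are optimal on $\mathrm{SO}(3)$ (Section 4).

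## 2 RELATED WORK

**Compounding error and chunking.** Classical bounds control imitation cost through distribution shift (Ross & Bagnell, 2010). Simchowitz et al. (2025) construct continuous tasks on which smooth deterministic learners suffer exponential compounding. Our lower bounds have a different quantifier: they hold for every covering task on a given manifold. Zhang et al. (2026) prove that chunking prevents compounding under open-loop stable dynamics, and Seo (2026) propagates independent action errors through stable linear loops. Our dynamics have no such stability. Wang et al. (2026) derive an optimal execution horizon from a postulated loss model. Here the competing losses are derived, and their balance is proved optimal among all policies in our model.

**Topology and stability.** Topology obstructs global stabilization by continuous feedback (Bhat & Bernstein, 2000), although positive curvature contracts suitable couplings of two trajectories (Ollivier, 2009). The closest earlier result is due to Elworthy & Rosenberg (1996, Corollary 1B.1), using White (1986). It says that if the derivative of a smooth stochastic flow on a closed manifold decays exponentially in mean square, then $\pi_1=\pi_2=0$. This excludes an infinitesimal property of smooth flows, but gives no rate for the error under noise. We determine that rate, including for maps that have no derivative. Intermittent large separations of commonly driven systems are known in physics (Pikovsky, 1992; Goldobin & Pikovsky, 2005). To our knowledge, the exponent $4/3$ and the trade-off behind it are new.

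**Borrowed techniques.** Our two mechanisms are analogues of the interface energy of Modica & Mortola (1977) and the vortex energy of Bethuel et al. (1994). We count large oscillations across scales in the spirit of Bourgain et al. (2005), and use the averaging argument of Brezis & Nirenberg (1995). We also use random partitions (Calinescu et al., 2005), projection onto a skeleton (Federer & Fleming, 1960), and correlated sampling (Holenstein, 2009).

## 3 THEORY

### 3.1 Setup

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, with normalized volume $\mu$, embedded isometrically in $\mathbb R^N$. Fix $\tau>0$ such that the nearest-point projection $\Pi$ is a smooth submersion near the tube $U=\{y:\operatorname{dist}(y,M)\le\tau\}$. Let $r_0$ be one tenth of the injectivity radius. Fix a step bound $0<v\le\min\{r_0,\tau/4\}$.

**Rollouts.** At time $t$ the policy receives its own state and a *context* $\omega_t$, such as a command or a random seed. A policy is any sequence of Borel maps with $\pi_t(\omega_t,x)\in T_xM$ and $\|\pi_t\|\le v$. Its *commanded state* and its realized state are

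$$y_{t+1}=\exp_{\hat s_t}\big(\pi_t(\omega_t,\hat s_t)\big),\qquad \hat s_{t+1}=\exp_{\hat s_t}\big(\pi_t(\omega_t,\hat s_t)+\varepsilon z_t\big).$$

The errors $z_t$, read in a Borel orthonormal frame, are i.i.d. Their law is rotation invariant, has bounded support, and dominates a positive multiple of Lebesgue measure near $0$.

The expert trajectory is any process with $s_0^*=\hat s_0$ and $d(s_t^*,s_{t+1}^*)\le2v$. The pair $(\omega,s^*)$ is independent of the errors. With $e_t=d(s_t^*,\hat s_t)$, we study

$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E e_t^2,\qquad \bar e_T=\frac1T\sum_{t=1}^T\mathbb E e_t,\qquad \bar q_T=\frac1T\sum_{t=1}^T\mathbb P(e_t>r_0).$$

**Coverage.** For $a\in(0,1]$, the rollout is *$a$-covering* if

$$\operatorname{Law}(y_t\mid\omega_t,\omega_{t+1},\dots)\ \ge\ a\mu\qquad\text{a.s., for all }t\ge1. \tag{1}$$

Thus the task uses the whole manifold, and upcoming inputs do not reveal the current state. Some such condition is necessary. A policy that parks at one point, or that is fed the expert's state, has squared error $O(\varepsilon^2)$ on every manifold.

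Call a step *direction-averaged* if, at every state and given the past, the action has a rotation-invariant law with a fixed length distribution. Suppose the contexts are independent, $\hat s_0\sim\mu$ is independent of them, and every step is direction-averaged. Then (1) holds with $a=1$, by (F2) below. This includes every policy with independent contexts that realizes the random-walk expert of Anonymous (2027) from a uniform start.

**Conventions.** Positive constants $c,C$ may depend on $M$, $v$, $a$, the error law, and other parameters declared fixed. They never depend on $T$, $\varepsilon$ or the policy. We assume that $\varepsilon$ is below such a constant; in particular $\|\varepsilon z_t\|\le v$. Write $\mu_B$ for the normalized restriction of $\mu$ to $B$. We use three standard facts.

- **(F1)** There is $\ell=c\varepsilon$ such that, given $\omega$, $s^*$ and the past, the law of $\hat s_t$ dominates $c\mu_{B(y_t,\ell)}$. The vector $\hat s_t-y_t\in\mathbb R^N$ has size $O(\varepsilon)$ and conditional mean $O(\varepsilon^2)$. Both statements hold because $\exp_x$ is a diffeomorphism on the ball of radius $2v$, with uniform bounds. The first implies $\mathbb Ee_t\ge c\varepsilon$ for $t\ge1$.
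- **(F2)** A geodesic step with uniform direction and independent length preserves $\mu$, by Liouville's theorem.
- **(F3)** Let $S_h(x)=\Pi(x+h)$. Fix $\beta\le\tau$ such that $d(S_hx,x)<v$ whenever $|h|\le\beta$. These maps are uniformly Lipschitz and homotopic to the identity. For $h$ uniform in the ball of radius $\beta$, tubular coordinates give $c\mu|_{B(x,c)}\le\operatorname{Law}(S_hx)\le C\mu$.

### 3.2 Main Result: Two Topological Mechanisms

The policy may be very irregular, so we work with the conditional mean of its future state. For a bounded Borel map $u$ from $M$ to a Hilbert space, define

$$\mathcal E(u)=\ell^{-d}\iint_{d(x,x')\le\ell}|u(x)-u(x')|^2\,\mu(dx)\mu(dx').$$

We also use this definition for *equivariant* maps $u:\tilde M\to\ell^2(\Gamma)$. Here $\tilde M$ is the universal cover, and the deck group $\Gamma=\pi_1(M)$ acts on $\ell^2(\Gamma)$ by left translation. In that case all scalar quantities below are $\Gamma$-invariant and are integrated over $M$, and rollouts are lifted step by step.

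Let $\bar u(x)=\int\chi(x,x')u(x')\mu(dx')$, where $\chi$ is a smooth probability kernel supported in $\{d(x,x')\le\ell\}$, with $\chi\le C\ell^{-d}$ and $|\nabla_x\chi|\le C\ell^{-d-1}$. Since $\int\nabla_x\chi\,\mu(dx')=0$, Cauchy–Schwarz gives

$$\int|\bar u-u|^2d\mu+\varepsilon^2\int|\nabla\bar u|^2d\mu\le C\,\mathcal E(u). \tag{2}$$

**Lemma 1 (Variance Budget).** *Assume (1). Fix a time $t$ and a bounded Borel map $\phi$ of either kind above. Freeze the contexts, and let $u_i(x)$ and $w_i(x)$ be the mean and total variance of $\phi(\hat s_t)$ for a rollout started from $x$ at time $i\le t$. Put $V_i=\mathbb E\,w_i(\hat s_i)$. Then, for $0\le j<t$,*

$$\sum_{i=j+1}^t\mathbb E\,\mathcal E(u_i)\le CV_j,\qquad \max_{j<i\le t}\mathbb E\int w_i\,d\mu\le CV_j .$$

*Proof.* By the law of total variance,
$$V_{i-1}-V_i=\mathbb E\operatorname{Var}\big(u_i(\hat s_i)\mid\omega,\hat s_{i-1}\big).$$
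For probability measures, $\nu\ge c\nu'$ implies $\operatorname{Var}_\nu\ge c\operatorname{Var}_{\nu'}$. The functions $u_i,w_i$ depend only on $\omega_i,\dots,\omega_{t-1}$. Hence (F1) and (1) give
$$V_{i-1}-V_i\ge c\,\mathbb E\int\operatorname{Var}_{\mu_{B(y,\ell)}}(u_i)\,\mu(dy)\ge c\,\mathbb E\,\mathcal E(u_i).$$
For the last step, write the variance as a double integral. Two points at distance at most $\ell$ both lie in $B(y,\ell)$ whenever $y$ is within $\ell/2$ of their midpoint. Summing over $i$ proves the first bound. Likewise,
$$V_j\ge V_i\ge c\,\mathbb E\int\mu_{B(y,\ell)}(w_i)\,\mu(dy)\ge c\,\mathbb E\int w_i\,d\mu.\qquad\square$$

Topology puts two lower bounds on this budget. The first comes from loops.

**Lemma 2 (Wall Cost).** *Suppose $\pi_1(M)\ne0$. Let $u:\tilde M\to\ell^2(\Gamma)$ be equivariant, with probability vectors as values. Put $W=\int(1-|u|^2)\,d\mu+\mathcal E(u)$. Then*

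$$W+\varepsilon^{-1}\sqrt{W\,\mathcal E(u)}\ \ge\ c .$$

*Proof.* Let $f=1-\max_\gamma\bar u_\gamma$, a Lipschitz function on $M$. We have
$$f(x)^2\le f(x)\le1-|\bar u(x)|^2=\int\chi(x,\cdot)(1-|u|^2)\,d\mu+\operatorname{Var}_{\chi(x,\cdot)\mu}(u).$$
The variance is at most $\int\chi(x,\cdot)|u-u(x)|^2d\mu$. Therefore $\int f^2d\mu\le CW$.

Every noncontractible loop meets $\{f\ge1/2\}$. Otherwise exactly one coordinate of $\bar u$ exceeds $1/2$ at each point of a lift of the loop, and by continuity its index is constant. But the endpoints of the lift differ by a nontrivial deck transformation, which changes that index.

Fix a smooth noncontractible loop $\sigma:[0,1]\to M$. The fundamental theorem of calculus for $f^2$ along $S_h\circ\sigma$ gives
$$\tfrac14\le\int_0^1\big(f^2+Cf\,|\nabla\bar u|\big)(S_h\sigma(\theta))\,d\theta .$$
Average over $h$ using (F3), then apply Cauchy–Schwarz and (2). $\square$

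The second comes from spheres.

**Lemma 3 (Vortex Cost).** *Suppose $\pi_2(M)\ne0$. Let $u_0,\dots,u_m:M\to\mathbb R^N$ be Borel maps with $u_0(x)=x$ and $|u_{j+1}-u_j|\le\tau/2$. If $\sum_j\int\operatorname{dist}(u_j,M)^2d\mu\le\varepsilon$, then*

$$\sum_{j=0}^m\mathcal E(u_j)\ \ge\ c\,\varepsilon^2\min\{m+1,\ \log(1/\varepsilon)\}.$$

*Proof sketch.* Sample a noncontractible sphere on a mesh. If at some mesh size the sample is never torn apart, its image stays noncontractible, which costs $c\varepsilon^2$ at every step. Otherwise it tears at every mesh size, which costs $c\varepsilon^2$ at every dyadic scale. Appendix A.1 gives the full proof. $\square$

### 3.3 Optimal Error Floors

Let $\mathcal R_T^\star(\varepsilon)$ be the infimum of $\mathcal R_T$ over all policies, contexts and expert trajectories for which the rollout is $a$-covering.

**Theorem 4 (Three Topological Regimes).** *There is $a_0>0$, depending only on $M$, $v$ and the error law, such that for each fixed $a\le a_0$ and all $T\ge1$,*

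$$\mathcal R_T^\star(\varepsilon)\ \asymp\ \begin{cases}\min\{T\varepsilon^2,\ \varepsilon^{4/3}\}&\text{if }\pi_1(M)\ne0,\\[2pt] \min\{T\varepsilon^2,\ \varepsilon^2\log(1/\varepsilon)\}&\text{if }\pi_1(M)=0,\ \pi_2(M)\ne0,\\[2pt] \varepsilon^2&\text{if }\pi_1(M)=\pi_2(M)=0.\end{cases}$$

*The lower bounds hold for every fixed $a>0$. In the upper bounds, the expert is the error-free rollout of the learner's own policy.*

The first regime is one point on a trade-off curve.

**Theorem 5 (Precision–Reliability Trade-off).** *Suppose $\pi_1(M)\ne0$.*

*(i) There is a constant $c_0$ such that every $a$-covering rollout with $\bar e_T\le c_0\min\{1,\varepsilon\sqrt T\}$ satisfies*
$$\bar e_T\,\bar q_T\ \ge\ c\,\varepsilon^2 .$$

*(ii) Fix $\delta\in(0,1]$. There is $a>0$ such that for every integer $1\le H\le\varepsilon^{-2+\delta}$, some $a$-covering policy tracks its own error-free rollout with*
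$$\bar e_T\le C\varepsilon\sqrt H,\qquad \bar q_T\le\frac{C\varepsilon}{\sqrt H},\qquad \mathcal R_T\le C\Big(H\varepsilon^2+\frac{\varepsilon}{\sqrt H}\Big)$$
*for all $T$. The policy alternates $H$ open-loop steps with a bounded number of feedback steps.*

*Proof sketch of Theorems 4 and 5.* Apply Lemmas 1 and 2 to the sheet of the universal cover on which the learner lies after $n$ steps. This yields

$$c\min\{1,\varepsilon\sqrt n\}\ \le\ \bar e_T+n\,\bar q_T\qquad(1\le n\le\lceil T/2\rceil). \tag{3}$$

Optimizing $n$ gives the trade-off and the exponent $4/3$. Lemmas 1 and 3, applied to the state itself, give the logarithm.

For the upper bounds, the policy periodically rounds its state onto a skeleton of a triangulation and then contracts that skeleton to a point. The vertices can always be contracted. The edges can be contracted if $\pi_1=0$, and the triangles if also $\pi_2=0$. Rounding is then singular in codimension one, two or three, respectively, which produces the three rates. Full proofs are in Appendices A.2–A.5. $\square$

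### 3.4 Corollaries

**Optimal policies let small errors accumulate.** Combining Theorem 5(i) with $\bar e_T^2\le\mathcal R_T$ and $r_0^2\bar q_T\le\mathcal R_T$ gives the following.

**Corollary 6 (Cost of Tight Correction).** *Let $\pi_1(M)\ne0$ and $T\ge\varepsilon^{-2}$, and consider $a$-covering rollouts. If $\bar e_T=O(\varepsilon)$, then $\mathcal R_T=\Omega(\varepsilon)$. If $\mathcal R_T=O(\varepsilon^{4/3})$, then $\bar e_T\asymp\varepsilon^{2/3}$ and $\bar q_T\asymp\varepsilon^{4/3}$.*

Every order-optimal policy therefore carries as much mean error as $\varepsilon^{-2/3}$ uncorrected steps produce.

**Arbitrary learners.** The two trajectories can exchange roles. Suppose the *expert* is a covering policy whose actions contain a residual $\varepsilon z_t$ that the learner cannot predict. Then the lower bounds apply to every learner that has the same start, obeys the step bound, and does not observe the expert at test time. Its memory, data and training procedure are unrestricted.

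## 4 CONSTANT-CURVATURE SPACES

We now compare with the constant-curvature recurrence. All results in this section are proved; we report no simulations.

Table 1: Long-run mean-square error. The last column is the optimum when every step is direction-averaged, with a suitable fixed nonzero length distribution.

| Space | Oracle recurrence (Anonymous, 2027) | Optimal floor | Direction-averaged |
|---|---|---|---|
| $\mathbb S^d$, $d\ge3$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| $\mathbb S^2$ | $\varepsilon^2$ | $\varepsilon^2\log(1/\varepsilon)$ | $\varepsilon^2\log(1/\varepsilon)$ |
| $\mathrm{SO}(3)$ | $\varepsilon^2$ | $\varepsilon^{4/3}$ | between $\varepsilon^{4/3}$ and $\varepsilon$ |
| Flat torus | linear growth | $\varepsilon^{4/3}$ | between $\varepsilon^{4/3}$ and $\varepsilon$ |
| Closed hyperbolic | exponential growth | $\varepsilon^{4/3}$ | $\varepsilon$ |

### 4.1 Smooth Policies Attain the Floor on Spheres

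**Proposition 7 (Möbius Policies).** *On the round sphere $\mathbb S^d$ there is a smooth, time-invariant, direction-averaged policy with i.i.d. contexts, not depending on $\varepsilon$, that tracks its own error-free rollout with*
$$\sup_t\mathbb Ee_t^2\le\begin{cases}C\varepsilon^2\log(1/\varepsilon)&\text{if }d=2,\\ C\varepsilon^2&\text{if }d\ge3.\end{cases}$$

The proof is in Appendix A.6. By Theorem 4, discontinuity and time dependence cannot improve these orders.

### 4.2 SO(3) Behaves Like a Flat Torus

On a general manifold, the open-loop steps in Theorem 5(ii) use the zero action. On a Lie group with a bi-invariant metric, they may execute arbitrary commands (Appendix A.5). So on $\mathrm{SO}(3)$, as on a flat torus, the floor $\varepsilon^{4/3}$ is attained by the random-walk expert of Anonymous (2027), interrupted every $\varepsilon^{-2/3}$ steps by a bounded number of feedback steps.

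The obstruction depends on what counts as the state. Suppose that both expert and learner may consult a continuously tracked unit quaternion, which amounts to one bit of memory. The state space is then $\mathbb S^3$, and Proposition 7 gives the floor $\varepsilon^2$.

### 4.3 Negative Curvature Rules Out Long Random Chunks

**Proposition 8 (Hyperbolic Floor).** *(i) Let $M$ have constant curvature $-1$, and fix a length distribution $\nu\neq\delta_0$ on $[0,v]$. Suppose that during $H\ge C\log(1/\varepsilon)$ consecutive steps, the expert's action and the learner's error-free action are each rotation invariant with length distribution $\nu$, given the past of both trajectories. However the actions are coupled, the average of $\mathbb Ee_t^2$ over these steps is at least $c\varepsilon$.*

*(ii) On every closed $M$, some time-invariant direction-averaged policy tracks its own error-free rollout with $\sup_t\mathbb Ee_t^2\le C\varepsilon$. Its action is uniform on the ball of radius $v$.*

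The proof is in Appendix A.7.

## 5 DISCUSSION AND CONCLUSION

**Scope.** We measure pathwise tracking under coverage, with fresh errors whose law has a density component. Persistent bias and distributional losses are not treated. The lower bounds hold for every task in this model, while the upper bounds show that some task attains them. Our general optimal policies are discontinuous and time-periodic, and their coverage constant is small. We have not determined the optimum on $\mathrm{SO}(3)$ or on flat tori when every step must be direction-averaged.

**Conclusion.** Curvature describes how well two trajectories can be kept together when each may react to the other. A policy must handle all states with a single map, and its best achievable error is set by $\pi_1$ and $\pi_2$. On $\mathrm{SO}(3)$, a one-step error $\varepsilon$ leads to a long-run root-mean-square error of at least order $\varepsilon^{2/3}$. Since precision and reliability trade against each other there, evaluations should report both.

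## A COMPLETE PROOFS

### A.1 Proof of Lemma 3 (Vortex Cost)

Let $D=\sum_j\mathcal E(u_j)$. We may assume $D\le\varepsilon$, since otherwise there is nothing to prove.

**Step 1 (Bad sets).** A smooth map $f$ on $M$ satisfies
$$|f(x)-f(x')|\le C\,d(x,x')\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(x')\big),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2$ (see Hajłasz & Koskela, 2000). By (2), there are therefore functions $g_j\ge0$ such that, with $g^2=\sum_jg_j^2$,
$$|\bar u_j(x)-\bar u_j(x')|\le d(x,x')\big(g_j(x)+g_j(x')\big),\qquad\int g^2d\mu\le CD/\varepsilon^2 .$$
It suffices to show that $\int g^2d\mu\ge c\min\{m+1,\log(1/\varepsilon)\}$.

Let $Z$ be the set where $\operatorname{dist}(\bar u_j,M)>\tau/4$ for some $j$. The hypothesis, (2) and Markov's inequality give $\mu(Z)\le C\varepsilon$.

Let $O$ be the surface of a regular octahedron, and fix a Lipschitz map $\sigma:O\to M$ that is not null-homotopic. Cut each face into $n^2$ equilateral triangles. For each of the $4n^2+2$ vertices $\xi$, put $x_\xi=S_h\sigma(\xi)$, with $h$ random as in (F3). Adjacent points $x_\xi$ are within distance $C_1/n$. Define $A_n=\{g>\tau n/(8C_1)\}$.

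By (F3) and a union bound, there is $c_1>0$ with the following property. If

$$\mu(A_n\cup Z)\le c_1n^{-2}, \tag{4}$$

then with probability at least $1/2$ no $x_\xi$ lies in $A_n\cup Z$. Let $n_0$ be a large constant.

**Step 2 (Condition (4) holds for some $n\ge n_0$).** Work on the event just described. Let $f_j:O\to\mathbb R^N$ be the piecewise affine interpolation of the values $\bar u_j(x_\xi)$. Adjacent values differ by at most $\tau/4$, so $\operatorname{dist}(f_j,M)\le\tau/2$. Moreover,
$$|f_{j+1}-f_j|\le\tau/2,\qquad|f_0-S_h\sigma|\le C(\varepsilon+1/n)\le\tau/2 .$$
Straight-line homotopies therefore join every $f_j$ to $S_h\sigma$ inside $U$. Since $U$ retracts onto $M$, no $f_j$ is null-homotopic in $U$.

This forces $\int_O|\nabla f_j|^2\ge c$. To see this, identify $O$ with the round sphere by radial projection. By the two-dimensional Poincaré inequality, the average of $f_j$ over any spherical cap lies within $\tau/2+C\|\nabla f_j\|_2$ of $M$. If this were at most $\tau$, increasing the cap radius from $0$ to $\pi$ would contract $f_j$ inside $U$.

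The Dirichlet energy of an affine map on an equilateral triangle is at most a universal constant times the sum of its squared edge increments. Hence $c\le Cn^{-2}\sum_\xi g_j(x_\xi)^2$ for every $j$. Sum over $j$ and take expectations using (F3). This gives $\int g^2d\mu\ge c(m+1)$.

**Step 3 (Condition (4) fails for every $n\ge n_0$).** Since $\mu(Z)\le C\varepsilon$, we get $\mu(A_n)\ge c_1n^{-2}/2$ for $n_0\le n\le\varepsilon^{-1/3}$. Pointwise, $g^2\ge c\sum_{n\ge1}n\mathbf 1_{A_n}$. Thus $\int g^2d\mu\ge c\log(1/\varepsilon)$. $\square$

### A.2 Proof of Inequality (3)

**Step 1 (Random sheet labels).** Cover $M$ by finitely many balls $B(p_j,r_0)$ and choose lifts $\tilde p_j$. Let $R$ be uniform on $[r_0,2r_0]$, independent of everything else. For $x\in\tilde M$, take the first $j$ such that the projection of $x$ lies in $B(p_j,R)$. Let $\lambda(x)$ be the element $\gamma\in\Gamma$ with $x\in B(\gamma\tilde p_j,R)$. It is unique, because distinct lifts of a point are at least $20r_0$ apart. Clearly $\lambda(\gamma x)=\gamma\lambda(x)$.

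Suppose $d(x,x')\le r_0$ and $\lambda(x)\ne\lambda(x')$. Then the two points selected different indices, so $R$ lies between their projected distances to some $p_j$. Consequently, for all $x,x'\in\tilde M$,

$$\mathbb P_R\big(\lambda(x)\ne\lambda(x')\big)\le C\,d(x,x'). \tag{5}$$

**Step 2 (The label is unpredictable).** Fix $R$ and $t\ge n$. Apply Lemma 1 to the basis vector $\phi(x)=\delta_{\lambda(x)}$, and write $V=V_{t-n}$. Here $w_i=1-|u_i|^2$. Some $i\in(t-n,t]$ has $\mathbb E\,\mathcal E(u_i)\le CV/n$. For this $u_i$, the quantity $W$ in Lemma 2 satisfies $\mathbb EW\le CV$. Taking expectations in Lemma 2 and using Cauchy–Schwarz gives $c\le V+V/(\varepsilon\sqrt n)$. Thus, uniformly in $R$,
$$V\ge c\min\{1,\varepsilon\sqrt n\}.$$

**Step 3 (The expert predicts the label).** At time $t-n$, lift the two states measurably to points at distance $e_{t-n}$. Continue both lifts along their geodesic steps. The lifted expert at time $t$ is determined by $(\omega,s^*,z_0,\dots,z_{t-n-1})$. Given these variables, the conditional variance of $\phi$ at the lifted learner is $w_{t-n}(\hat s_{t-n})$. The conditional mean is the best predictor, so $V$ is at most twice the probability that the two lifts have different labels at time $t$.

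Suppose $e_i\le r_0$ for all $t-n\le i<t$. By induction, the lifted distance at each following time is at most $r_0+4v$. This is below the injectivity radius, so it equals the distance in $M$. Averaging over $R$ and using (5), we obtain
$$c\min\{1,\varepsilon\sqrt n\}\le\mathbb Ee_t+\sum_{i=t-n}^{t-1}\mathbb P(e_i>r_0).$$
Sum over $t=n,\dots,T$. There are at least $T/2$ terms, each $i$ occurs at most $n$ times, and $e_0=0$. This proves (3). $\square$

### A.3 Proof of the Lower Bounds

**Theorem 5(i).** Let $c_2$ be the constant in (3), and put $c_0=c_2/4$. Take $n=\lceil(2\bar e_T/(c_2\varepsilon))^2\rceil$. The hypothesis gives $n\le\lceil T/2\rceil$ and $c_2\min\{1,\varepsilon\sqrt n\}\ge2\bar e_T$. So (3) yields $n\bar q_T\ge\bar e_T$. Since $\bar e_T\ge c\varepsilon$ by (F1), we have $n\le C\bar e_T^2/\varepsilon^2$, and the claim follows.

**Theorem 4, first regime.** Take $n=\min\{\lceil T/2\rceil,\lceil\varepsilon^{-2/3}\rceil\}$. By (3),
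$$c\,\varepsilon\sqrt n\le\sqrt{\mathcal R_T}+n\mathcal R_T/r_0^2 .$$
Hence $\mathcal R_T\ge c\min\{n\varepsilon^2,\varepsilon/\sqrt n\}\ge c\min\{T\varepsilon^2,\varepsilon^{4/3}\}$.

**Theorem 4, second regime.** Apply Lemma 1 to $\phi(x)=x\in\mathbb R^N$, and write $u_{i,t}$ and $w_{i,t}$ to show the terminal time. Since $s^*$ is independent of the errors, $V_0\le\mathbb E|\hat s_t-s_t^*|^2\le\mathbb Ee_t^2$.

Let $m=\min\{\lfloor T/2\rfloor,\lfloor\log(1/\varepsilon)\rfloor\}$. For $1\le i\le T-m$, define
$$D_i=\sum_{j=0}^m\mathcal E(u_{i,i+j}),\qquad P_i=\sum_{j=0}^m\int w_{i,i+j}\,d\mu .$$
Group the terms by terminal time. Lemma 1 then gives
$$\sum_i\mathbb ED_i\le CT\mathcal R_T,\qquad\sum_i\mathbb EP_i\le C(m+1)T\mathcal R_T .$$

We have $u_{i,i}(x)=x$, $|u_{i,t+1}-u_{i,t}|\le2v\le\tau/2$, and $\operatorname{dist}(u_{i,t},M)^2\le w_{i,t}$. So either $P_i>\varepsilon$ or Lemma 3 applies. In both cases,
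$$D_i+(m+1)\varepsilon P_i\ge c(m+1)\varepsilon^2 .$$
Take expectations, sum over $i$, and use $(m+1)^2\varepsilon\le C$. This gives $\mathcal R_T\ge c(m+1)\varepsilon^2$, as required.

**Theorem 4, third regime.** This is immediate from $\mathbb Ee_t\ge c\varepsilon$. $\square$

### A.4 Rounding and Contraction Maps

Let $k=1,2,3$ in the first, second and third regime, respectively. Then $\pi_j(M)=0$ for $1\le j<k$, and $k\le d$. Fix a smooth triangulation whose simplices have diameter less than $v$, and let $K$ be its $(k-1)$-skeleton.

**Lemma 9 (Rounding).** *There are a Borel map $Q:M\to K$ with $d(Qx,x)\le v$ and a Lipschitz function $\Delta:M\to[0,1]$ such that*
$$\mu(\Delta\le r)\le Cr^k,\qquad d(Qx,Qx')\le C\,d(x,x')/\Delta(x)\quad\text{whenever }\Delta(x)>0 .$$
*If $k=1$, then $Qx=Qx'$ whenever $d(x,x')<c\Delta(x)$.*

*Proof.* The barycentric coordinates $(x_p)$, indexed by vertices, embed $M$ into $\ell^1$ in a bi-Lipschitz way. Order them as $x_{(1)}\ge x_{(2)}\ge\cdots$, and set
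$$\Delta(x)=x_{(1)}-x_{(k+1)},\qquad A(x)_p=(x_p-x_{(k+1)})_+ .$$
Both maps are Lipschitz, and $|A(x)|_1\ge\Delta(x)$. If $\Delta(x)>0$, let $Qx$ have coordinates $A(x)/|A(x)|_1$. At most $k$ of these are nonzero, so $Qx$ lies in $K$ and in a simplex containing $x$. If $\Delta(x)=0$, let $Qx$ be the first vertex $p$ with $x_p>0$.

When $\Delta(x')>0$, the distance bound follows from
$$\Big|\frac{A}{|A|_1}-\frac{A'}{|A'|_1}\Big|_1\le\frac{2|A-A'|_1}{|A|_1}.$$
When $\Delta(x')=0$, it follows from $\Delta(x)\le Cd(x,x')$ and the boundedness of $M$.

Inside a $d$-simplex, $\Delta\le r$ forces $k+1$ coordinates to agree within $r$. These are $k$ independent constraints, which gives the volume bound. For $k=1$ the range of $Q$ is finite, so the distance bound implies the last claim. $\square$

**Lemma 10 (Contraction).** *There are Lipschitz maps $G_1,\dots,G_J:M\to M$, each moving points by at most $v$, such that $G_J\circ\cdots\circ G_1$ maps $K$ to a single point $o$.*

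*Proof.* It suffices to find continuous maps, each moving points by less than $v$, whose composition sends $K$ into an open ball $B(o,v/4)$. These conditions survive smooth approximation. We can then finish with the radial map $r\mapsto\min\{r,2(r-v/4)_+\}$ around $o$, which is the identity outside $B(o,v/2)$.

Suppose first that $d\ge2k-1$. The inclusion $\iota_0:K\to M$ is null-homotopic, because $M$ is $(k-1)$-connected and $\dim K=k-1$. Sample a null-homotopy at maps $\iota_0,\dots,\iota_{J-1}$, with $\sup|\iota_j-\iota_{j-1}|<\beta$ and $\iota_{J-1}(K)\subset B(o,v/4)$.

By general position, every map from a compact polyhedron $K$ into a manifold of dimension at least $2\dim K+1$ is a uniform limit of embeddings (Rourke & Sanderson, 1972, Ch. 5). So we may assume that every $\iota_j$ is an embedding. By Tietze's theorem, the map $x\mapsto\iota_j(\iota_{j-1}^{-1}x)-x$ extends from $\iota_{j-1}(K)$ to a continuous $\zeta_j:M\to\mathbb R^N$ with $|\zeta_j|\le\beta$. Set $G_j(x)=\Pi(x+\zeta_j(x))$. Then $G_j\circ\iota_{j-1}=\iota_j$.

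The remaining cases are $(k,d)=(2,2),(3,3),(3,4)$. In each, $M$ is a homotopy sphere, by Poincaré duality and the Hurewicz theorem. It is therefore homeomorphic to $\mathbb S^d$. This is classical for $d=2$, is Perelman's theorem for $d=3$ (Morgan & Tian, 2007), and is due to Freedman (1982) for $d=4$. Transport a north–south flow to $M$, with its source outside $K$ and its sink at $o$, and iterate a short-time map of this flow. $\square$

### A.5 Proof of the Upper Bounds

**The policy.** To *execute* a map $G$ means to use the action $\log_xG(x)$. Start from $\hat s_0\sim\mu$. Fix $p\ge2$, let $1\le H\le\varepsilon^{-2}$, and repeat the following period.

1. Take $H$ open-loop steps with zero action.
2. Execute $I$ independent random maps $S_h$, as in (F3).
3. Execute $Q$ with probability $1-\eta$, and the identity otherwise.
4. Execute $G_1,\dots,G_J$.

The constants $I$ and $\eta$ are chosen below. All draws are independent and serve as the contexts. The expert runs the same policy, with the same contexts and no errors.

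If $M$ is a Lie group with a bi-invariant metric, phase 1 may instead execute $x\mapsto x\exp(\alpha_t)$. The commands $\alpha_t$ may be any Lie algebra elements of norm at most $v$ that are independent of the other randomness. We condition on them throughout.

**Step 1 (Coverage).** The contexts are independent, so it suffices to bound $\operatorname{Law}(y_t)$ from below. In phase 2, (F1) and (F3) show that the conditional law of $y_{t+1}$ dominates $c\mu|_{B(y_t,c)}$. By chaining balls, we can fix $I$ so that the last commanded state of phase 2 has law at least $c\mu$, whatever happened before.

We follow this bound until the end of the next phase 2.

- Passing from $y_t$ to $\hat s_t$ loses at most a constant factor, by (F1).
- Phase 1 loses nothing further, because both its commanded and its realized steps preserve $\mu$. This is (F2) for the zero action, and invariance of Haar measure on a group.
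- A Lipschitz map $G$ with displacement at most $v$ is homotopic to the identity, hence surjective. So $\mu(G^{-1}A)\ge\operatorname{Lip}(G)^{-d}\mu(A)$.
- Phase 3 uses the identity with probability $\eta$.

Only a bounded number of these losses occur. The same reasoning applies from time $0$. Thus (1) holds with $a=c\eta$.

**Step 2 (Open-loop growth).** For the zero action, put $X_t=\hat s_t$. On a group, put $X_t=\hat s_t(s_t^*)^{-1}$. In phase 1, $X_{t+1}$ is a smooth function of $\varepsilon z_t$, with uniform bounds, that equals $X_t$ at zero. Its increments in $\mathbb R^N$ therefore have size $O(\varepsilon)$ and conditional mean $O(\varepsilon^2)$. Within the phase, $|e_{t+j}-e_t|\le d(X_{t+j},X_t)$. Azuma's inequality gives

$$\|e_{t+j}-e_t\|_p\le C(\varepsilon\sqrt H+H\varepsilon^2)\le C\varepsilon\sqrt H . \tag{6}$$

In particular, the policy that stays in phase 1 forever is $1$-covering and has $\mathcal R_T\le CT\varepsilon^2$. For $T>\varepsilon^{-2}$ this bound is trivial.

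**Step 3 (Errors between periods).** Let $E_j$ and $E_j'$ be the errors before and after phase 1 of period $j$. Executing a Lipschitz map $G$ gives $e_{t+1}\le\operatorname{Lip}(G)\,e_t+C\varepsilon$.

If $Q$ is used, both commanded states lie in $K$. The expert then ends the period at $o$, and the learner ends within $C\varepsilon$ of $o$. If $Q$ is not used, then $E_{j+1}\le\Lambda E_j'+C\varepsilon$, for a constant $\Lambda\ge1$ independent of $\eta$. Choose $\eta=(2\Lambda)^{-p}$. By (6),
$$\|E_{j+1}\|_p\le\tfrac12\|E_j'\|_p+C\varepsilon\le\tfrac12\|E_j\|_p+C\varepsilon\sqrt H .$$
Hence $\|e_t\|_p\le C\varepsilon\sqrt H$ throughout phases 1 and 2 of every period.

**Step 4 (Errors caused by rounding).** Let $x$ and $x'$ be the expert and learner states entering phase 3. Then $d(x,x')\le r:=C(E_j'+\varepsilon)$, where $r\ge\varepsilon$ and $\|r\|_p\le C\varepsilon\sqrt H$. The variable $r$ is determined before phase 2, so (F3) gives $\operatorname{Law}(x\mid r)\le C\mu$.

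Put $Y=d(Qx,Qx')$. After each step of phases 3 and 4, $e_t\le C(Y+r)$. By Lemma 9, $Y\le C\min\{1,r/\Delta(x)\}$, and

$$\begin{aligned}k=1:&\quad\mathbb P(Y\ne0\mid r)\le Cr,\\ k=2:&\quad\mathbb E[Y^2\mid r]\le Cr^2\log(2+1/r)\le Cr^2\log(1/\varepsilon),\\ k=3:&\quad\mathbb E[Y^2\mid r]\le Cr^2 .\end{aligned}$$

For $k=2,3$, take $H=1$ and $p=2$. This proves the last two upper bounds of Theorem 4.

For $k=1$, at most $(J+1)T/H$ of the first $T$ steps belong to phases 3 and 4. In each period, $Y\ne0$ with probability at most $C\varepsilon\sqrt H$. Therefore
$$\bar e_T\le C\varepsilon\sqrt H,\qquad\bar q_T\le C(\varepsilon\sqrt H)^p+\frac{C\varepsilon}{\sqrt H},\qquad\mathcal R_T\le CH\varepsilon^2+\frac{C\varepsilon}{\sqrt H}.$$
If $H\le\varepsilon^{-2+\delta}$ and $p=4/\delta$, then $(\varepsilon\sqrt H)^p\le\varepsilon^2\le\varepsilon/\sqrt H$. This proves Theorem 5(ii). Taking $\delta=1$ and $H=\lceil\varepsilon^{-2/3}\rceil$ completes the proof of Theorem 4. $\square$

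### A.6 Proof of Proposition 7 (Möbius Policies)

The construction is a discrete version of the sphere example of Elworthy & Rosenberg (1996, §4C). Scale the sphere to radius one. Let the context $b\in\mathbb R^{d+1}$ have uniform direction and a small fixed nonzero norm, and execute
$$F_b(x)=\lambda_b(x)(x-b)-b,\qquad\lambda_b(x)=\frac{1-|b|^2}{|x-b|^2}.$$
This is a Möbius transformation of the sphere, close to the identity, and
$$|F_bx-F_bx'|=\sqrt{\lambda_b(x)\lambda_b(x')}\,|x-x'| .$$
Its law is invariant under orthogonal conjugation, so the policy is direction-averaged.

By symmetry, $\Psi(q)=\mathbb E\lambda_b(x)^q=\int\lambda_b^q\,d\mu$ does not depend on $x$. The function $\Psi$ is strictly convex. Also $\Psi(0)=\Psi(d)=1$, because $\lambda_b^d$ is the Jacobian of $F_b$. By Cauchy–Schwarz, $\mathbb E|F_bx-F_bx'|^q\le\Psi(q)|x-x'|^q$.

Uniformly for $q\in[3/2,2]$,
$$|u+\zeta|^q\le|u|^q+q|u|^{q-2}\langle u,\zeta\rangle+C|\zeta|^q .$$
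Together with (F1), this shows that $m_t=\mathbb E|\hat s_t-s_t^*|^q$ satisfies $m_{t+1}\le\Psi(q)m_t+C\varepsilon^q$. Whenever $\Psi(q)<1$, it follows that
$$\mathbb Ee_t^2\le Cm_t\le\frac{C\varepsilon^q}{1-\Psi(q)} .$$
For $d\ge3$, take $q=2$. For $d=2$, convexity gives $1-\Psi(q)\ge(2-q)(1-\Psi(1))$, and we take $q=2-1/\log(1/\varepsilon)$. $\square$

### A.7 Proof of Proposition 8 (Hyperbolic Floor)

**Part (i).** Consider the signed distance to a totally geodesic hyperplane in $\mathbb H^d$. If it equals $s$, then after an isotropic step of length $r\sim\nu$ its expectation is
$$\varphi_\nu(s)=\mathbb E\operatorname{arsinh}(\cosh r\sinh s+\sinh r\cosh s\cos\theta),$$
where $\theta$ is the angle between the step and the gradient of the distance. This function is odd. Since $d\ge2$ and $\nu\ne\delta_0$,
$$\varphi_\nu'(0)=\mathbb E\frac{\cosh r}{\sqrt{1+\sinh^2r\cos^2\theta}}>1 .$$
The learner's realized step is also isotropic, with a length distribution $\nu_\varepsilon$ that tends to $\nu$. The second derivatives of these functions are uniformly bounded near $0$. So there are constants $\gamma>0$ and $r_1\le r_0$ such that $\varphi_\nu(s)$ and $\varphi_{\nu_\varepsilon}(s)$ are both at least $(1+\gamma)s$ on $[0,r_1]$.

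If $0<e_t\le r_1$, lift the two states to points at distance $e_t$ and use their perpendicular bisector. Signed distance is 1-Lipschitz, and the lifted distance after the step equals $e_{t+1}$. Thus $\mathbb E[e_{t+1}\mid\text{past}]\ge(1+\gamma)e_t$. If $e_t>r_1$, then $e_t\le e_t^2/r_1$. Combining the two cases,
$$\mathbb Ee_t\le(1+\gamma)^{-1}\mathbb Ee_{t+1}+\mathbb Ee_t^2/r_1 .$$

Iterate this $j=O(\log(1/\varepsilon))$ times, so that $(1+\gamma)^{-j}\operatorname{diam}M\le\varepsilon^2$. Since $\mathbb Ee_t\ge c\varepsilon$, we get
$$\sum_{i<j}(1+\gamma)^{-i}\,\mathbb Ee_{t+i}^2\ge c\varepsilon$$
for every $t\ge1$ in the first half of the run. Summing over these $t$ proves (i).

**Part (ii).** Let $p_x$ be the $\mu$-density of the endpoint of a step from $x$ that is uniform in the ball of radius $v$. It lies between constants $c_3$ and $C_3$ on $B(x,v)$ and vanishes outside. Also $\int|p_x-p_{x'}|\,d\mu\le Cd(x,x')$.

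Let each context be a fresh i.i.d. sequence $(x_i,\vartheta_i)$ with law $\mu\otimes\mathrm{Unif}[0,C_3]$. From $x$, command the first $x_i$ with $\vartheta_i<p_x(x_i)$. The commanded state has density $p_x$, so the policy is direction-averaged. Two states $x,x'$ command different points with probability at most
$$1-\frac{\int\min\{p_x,p_{x'}\}\,d\mu}{\int\max\{p_x,p_{x'}\}\,d\mu}\le C\,d(x,x').$$
If $y_t=s_t^*$, then $e_t\le C\varepsilon$. So a run of times with $y_t\ne s_t^*$ begins at any given time with probability at most $C\varepsilon$.

Such runs have uniformly geometric tails, for the following two reasons.

- If $d(x,x')\le3v/2$, the two balls share a ball of radius $v/4$, so the commands agree with probability at least $c$.
- If $d(x,x')>3v/2$, take the points at distance $v/4$ from each end of a minimizing geodesic, and balls of radius $v/16$ around them. Each ball is reachable only from the nearer state. With probability at least $c$, the points $x_1$ and $x_2$ fall in the respective balls and $\vartheta_1,\vartheta_2<c_3$. The distance then drops by at least $v/4$, even after the fresh error.

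Hence, from any pair of states, the commands agree within a bounded number of steps with probability at least $c$. Summing over the starting time of the current run gives $\mathbb P(y_t\ne s_t^*)\le C\varepsilon$. Therefore $\mathbb Ee_t^2\le C\varepsilon$. $\square$
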